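# Independence-Model Weights for the Ising Model: Exponential Lower Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chakraborty and Bhadra (2026) construct exact and approximate MCMC for doubly-intractable graphical models from the importance weights of independence-model draws. We determine the limits of methods that see the interactions only through these weights. The results are worst-case over Ising models on $p$ variables with degrees at most $\Delta$ and interactions bounded by $B$, for fixed $\Delta$ and $B$. For every $B>0$, already at degree two, the cost times the relative second moment of any unbiased likelihood estimator is exponential in $p$. A corresponding bound holds for geometrically convergent exact chains. Approximate estimation of the log normalizing constant has a threshold at $B_c=\log\{\Delta/(\Delta-2)\}$. Below it, $\exp\{\Theta(\log^2p)\}$ weights are necessary and sufficient for constant accuracy, although averaging the weights requires exponentially many. Above it, $\exp\{\Theta(p)\}$ weights are necessary and sufficient. The lower bounds use no complexity assumption. They do not apply to algorithms that inspect the graph.

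## 1 INTRODUCTION

For a symmetric matrix $\theta\in\mathbb R^{p\times p}$, the Ising model on $\{0,1\}^p$ is
$$P_\theta(x)=\frac{f(x;\theta)}{z(\theta)},\qquad f(x;\theta)=\exp\Big\{\sum_i\theta_{ii}x_i+\sum_{i\ne j}\theta_{ij}x_ix_j\Big\}.\tag{1.1}$$
The likelihood of $n$ observations contains the intractable factor $z(\theta)^{-n}$. Chen et al. (2026) handle it through the independence model $\phi=\operatorname{diag}(\theta)$, which is easy to simulate and to normalize. Their basic quantity is the importance weight
$$W=w_\theta(Y)=\frac{f(Y;\theta)}{f(Y;\phi)},\quad Y\sim P_\phi,\qquad \mathbb EW=\frac{z(\theta)}{z(\phi)}=:\mu(\theta).\tag{1.2}$$
Let $\widetilde T$ be the average of $N$ independent weights. Their pseudo-marginal sampler turns copies of $\widetilde T$ into an unbiased estimator of $\mu^{-n}$. Their noisy sampler substitutes $\log\widetilde T$ for $\log\mu$. They prove finite variance for the former and an $O(N^{-1/2})$ error for the latter, without tracking the dependence on $p$.

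Averaging is only one way to use the weights. This paper asks how many weights the best possible use requires.

### 1.1 Related Works on Normalizing Constants

**Importance sampling:** Chatterjee and Diaconis (2018) show that, when the log weight concentrates, the average needs a sample size roughly exponential in the Kullback–Leibler divergence. Chen et al. (2024) use this to justify $N=O(p)$ for graphs with about $\log p$ edges in total. Block and Shetty (2026) give upper and lower bounds in terms of coverage and $f$-divergences, with no graphical structure assumed. Annealing needs only polynomially many draws, but takes them at temperatures all the way to the target (Kolmogorov, 2018; Guo et al., 2026).

**Exact and approximate MCMC:** Lyne et al. (2015) and Chopin et al. (2024) develop series estimators suited to pseudo-marginal MCMC (Andrieu and Roberts, 2009). Jacob and Thiery (2015) study when unbiased estimators can be nonnegative. Our bound permits negative values, and its two-point argument is in the spirit of Liu and Brown (1993). Perturbation bounds for noisy chains are given by Alquier et al. (2016).

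**Approximate counting:** For algorithms that read $\theta$, the tree uniqueness threshold separates polynomial-time approximation (Zhang et al., 2011; Liu et al., 2019) from NP-hardness (Sly and Sun, 2012; Galanis et al., 2016). Neither fact determines how much information the weights contain. We are not aware of an earlier threshold theorem for that question.

### 1.2 Key Intuition Behind the Results

The weights reveal the derivatives of $\kappa(t)=\log\mathbb EW^t$ at $t=0$, and the $k$th derivative costs about $p^{\Theta(k)}$ draws. The target is $\kappa(1)$. Below the threshold, $\kappa$ is analytic near $[0,1]$, so $O(\log p)$ derivatives suffice. Our estimator therefore applies the interpolation method of Barvinok (2016) to sample cumulants. Cumulant expansions of free energies go back to Zwanzig (1954).

For the lower bounds, we construct pairs of graphs for which linearly many derivatives agree. Their weights are then exponentially hard to distinguish. Unions of cycles give pairs whose values of $\kappa(1)$ differ slightly, which is enough to defeat exact methods. Above the threshold, we make the difference linear in $p$. The construction joins the parity gadget of Cai et al. (1992) to the phase gadget of Sly and Sun (2012), along a random parity system as in O'Donnell et al. (2014).

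### 1.3 Summary of Contributions

All statements concern methods that access the interactions only through the weights, in the worst case, with $\Delta$ and $B$ fixed.

1. At every interaction strength, unbiased estimation of $\mu^{-n}$ with bounded relative second moment has exponential cost. So does rapidly convergent exact MCMC (Theorem 1 and Corollary 1).
2. Below $B_c$, an explicit estimator reduces the sample size of the noisy sampler from exponential to quasi-polynomial. For estimating $\log\mu$, its exponent is optimal up to a constant factor (Theorem 2 and Corollary 2).
3. Above $B_c$, even estimating $\mu$ within a factor $e^{cp}$ requires exponentially many weights. This remains true if the weights may be evaluated at perfect samples from intermediate models that stay below the threshold (Theorem 3).

## 2 BACKGROUND

### 2.1 Bounded-Degree Ising Models

The graph of $\theta$ joins $i\ne j$ when $\theta_{ij}\ne0$. For $\Delta\ge2$ and $B>0$, let $\Theta_p(\Delta,B)$ consist of the symmetric matrices whose graph has maximum degree at most $\Delta$ and whose off-diagonal entries lie in $[-B,B]$. The diagonal is unrestricted. On this class, $|\log W|\le\Delta Bp$. Put
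$$B_c=\log\frac{\Delta}{\Delta-2},$$
with $B_c=\infty$ for $\Delta=2$. Then $B<B_c$ exactly when $(\Delta-1)\tanh(B/2)<1$.

The positive constants $c,C$ depend only on $\Delta$ and $B$, and on $t_0$ where it appears. The same is true of the meaning of "large $p$". Total variation distance is the supremum over events.

Write $\theta_t=\phi+t(\theta-\phi)$, so that
$$e^{\kappa(t)}=\mathbb EW^t=z(\theta_t)/z(\phi).$$

**Proposition 1.** *If $B<B_c$, there is $\rho=\rho(\Delta,B)\in(0,1]$ such that, for every $\theta\in\Theta_p(\Delta,B)$, the function $\kappa$ extends holomorphically to*
$$U=\{t:|\operatorname{Re}t|<1+\rho,\ |\operatorname{Im}t|<\rho\},$$
*and $|\kappa(t)|\le\Delta Bp|t|$ on $U$.*

This is a version, with arbitrary fields and couplings, of the zero-freeness theorem of Liu et al. (2019). Like theirs, its proof uses the recursion of Weitz (2006). Proofs of all numbered results appear in Supplementary Section S.1.

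To replace $U$ by a disc, set
$$\psi(\zeta)=-\frac\rho2\log(1-\alpha\zeta),\qquad\alpha=1-e^{-2/\rho},\qquad R=\frac{1+\alpha}{2\alpha}>1.\tag{2.1}$$
The map $\psi$ is an increasing bijection of $[0,1]$. For $|\zeta|\le R$, the number $1-\alpha\zeta$ has positive real part and modulus in $[(1-\alpha)/2,2]$. Hence $\psi(\zeta)\in U$, and
$$|\kappa(\psi(\zeta))|\le Cp\qquad(|\zeta|\le R).\tag{2.2}$$

### 2.2 Weight-Based Procedures

A *weight-based procedure* is given $p,\Delta,B$ and $\phi$. It requests independent copies of $W$, decides adaptively when to stop, and returns an output. It may use private randomness and unlimited computation. Its *cost* is the expected number of requests. The class contains $\widetilde T$, the series estimator of Chen et al. (2026) with its pilot runs, and every truncation, smoothing or debiasing of the weights.

Let $N^*_p(\epsilon)$ be the infimum of the worst-case cost over weight-based estimators $\widehat L$ satisfying
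$$\mathbb P\{|\widehat L-\log\mu(\theta)|\le\epsilon\}\ge3/4\qquad\text{for all }\theta\in\Theta_p(\Delta,B).$$

For $\theta,\bar\theta$ with the same diagonal, let $\delta(t)$ be the total variation distance between the law of $w_\theta(Y)$ under $P_{\theta_t}$ and the law of $w_{\bar\theta}(Y)$ under $P_{\bar\theta_t}$. Thus $\delta(0)$ compares ordinary weights. Bars mark quantities attached to $\bar\theta$.

**Proposition 2.** *If a weight-based procedure has cost at most $N$ under $\theta$ and $\bar\theta$, its two runs can be coupled to differ with probability at most $N\delta(0)$. If each request may instead choose $t\in[0,t_0]$ and receive $w_\theta(Y)$ with $Y\sim P_{\theta_t}$, the bound is $N\sup_{t\le t_0}\delta(t)$.*

### 2.3 Matched Pairs

Call $\theta,\bar\theta\in\Theta_p(\Delta,B)$ a *$k$-matched pair* if the following hold:

- They share a diagonal with entries in $[0,\Delta B]$, and all their off-diagonal entries lie in $\{0,-B\}$.
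- Each graph has at least $p/4$ non-isolated vertices.
- $z(\theta_t)-z(\bar\theta_t)=O(t^k)$ as $t\to0$.

**Proposition 3.** *Every $k$-matched pair satisfies*
$$\delta(0)\le Cp^2\{(Ck/p)^{k/2}+e^{-cp}\}.\tag{2.3}$$
*If $t_0\in(0,1]$ and $t_0B<B_c$, it also satisfies*
$$\sup_{0\le t\le t_0}\delta(t)\le Cp^2(e^{-ck}+e^{-cp}).\tag{2.4}$$

## 3 LOWER BOUNDS FOR EXACT MCMC

### 3.1 Two Unions of Cycles

Let $k$ be even with $4\le k\le p/2$, and put $r=\lfloor p/(2k)\rfloor$. Let $G$ consist of $2r$ cycles of length $k$. Let $\bar G$ consist of $r$ cycles of length $2k$ on the same vertices. All other vertices are isolated. Take $\theta$ and $\bar\theta$ to be $B$ times the Laplacians of these graphs.

**Proposition 4.** *This pair is $k$-matched, with $\Delta=2$. There is $\tau_0=\tau_0(B)\in(0,1)$ such that $g=\kappa-\bar\kappa$ satisfies*
$$\frac{p\tau_0^k}{8k}\le g(1)\le p\tanh^k(B/2),\qquad g'(t)\ge cp\tau_0^k\quad(1/2\le t\le1).$$

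### 3.2 Unbiased Estimators and Exact Chains

For posterior sampling, it suffices to consider the one-parameter model $\{P_{\theta_t}\}$ with a uniform prior on $t\in[1/2,1]$. The posterior is
$$\pi(t)\propto\exp\{tS-n\kappa(t)\},\qquad S=\sum_{l=1}^n\log w_\theta(x_l).\tag{3.1}$$
A weight-based sampler is additionally given $n$ and $S$. The weight at $\theta_t$ is $W^t$, so it can compute weights and their derivatives at every $t$. In this model, the samplers of Chen et al. (2026) are weight-based with either random-walk or Langevin proposals.

**Theorem 1.** *For every $B>0$ there is $c>0$ such that, for all large $p$, some $\theta,\bar\theta\in\Theta_p(2,B)$ with the same diagonal have the following properties for every $n\ge1$.*

1. *Suppose that, at both parameters, a weight-based estimator $T$ is unbiased for $\mu^{-n}$, has cost at most $N$, and satisfies $\mathbb E(T\mu^n)^2\le V$. Then $NV\ge e^{cp}$.*
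2. *Fix any $S$ with $|S|\le2nBp$. Suppose that, at both parameters, a weight-based sampler has cost at most $N$ and output law within total variation $e^{-cp}$ of (3.1). Then $N\ge e^{cp}$.*

The range of $S$ covers every data set. The procedure may be tailored to the pair, and $\mu(\theta)/\mu(\bar\theta)\to1$ for the pair we construct. The bounds therefore survive if a pilot value of $\mu$, accurate to one percent, is supplied for free.

**Corollary 1.** *In the setting of part 2, consider a weight-based chain on any augmented state space. Suppose its initialization and each iteration cost at most $N$. Suppose also that, at both parameters and for every $j$, the law of $t$ after $j$ iterations is within total variation $C_0\varrho^j$ of (3.1), where $C_0\ge1$ and $0\le\varrho<1$. Then*
$$\frac{N(2+cp+\log C_0)}{1-\varrho}\ge e^{cp}.$$

Part 1 covers signed likelihood estimators. The corollary also covers exact chains that never estimate the likelihood.

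## 4 THE NOISY SAMPLER BELOW THE THRESHOLD

The average $\widetilde T$ needs exponentially many weights for every $B>0$. To see this, take a matching with $\lfloor p/2\rfloor$ edges, interactions $B$ and zero diagonal. Then $W$ is a product of independent, identically distributed, nonconstant factors. Hence $\mathbb E(W/\mu)^{1/2}\le e^{-cp}$, and so
$$\mathbb E(\widetilde T/\mu)^{1/2}\le N^{1/2}e^{-cp}.$$
The following estimator uses the same draws.

> **Algorithm 1: Continued cumulant estimator**
>
> **Input:** weights $W_1,\dots,W_N$, an order $k$, and the map $\psi$ of (2.1).
>
> **Output:** an estimate of $\kappa$ on $[0,1]$.
>
> 1. Compute the Taylor coefficients $\widehat F_1,\dots,\widehat F_k$ at zero of $\widehat F(\zeta)=\log\{N^{-1}\sum_iW_i^{\psi(\zeta)}\}$.
> 2. Return $\widehat\kappa(t)=\sum_{j=1}^k\widehat F_j\{\psi^{-1}(t)\}^j$.

The estimate $\widehat\kappa(1)$ of $\log\mu$ is a fixed linear combination of the first $k$ sample cumulants of the log weights.

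**Theorem 2.** *Let $\Delta\ge2$ and $0<B<B_c$, and let $p$ be large.*

1. *For every $\epsilon\in(0,1]$, there are $k\le C\log(p/\epsilon)$ and $N\le\exp\{C\log p\,\log(p/\epsilon)\}$ such that Algorithm 1 satisfies*
$$\mathbb E\sup_{0\le t\le1}|\widehat\kappa(t)-\kappa(t)|\le\epsilon\qquad\text{for all }\theta\in\Theta_p(\Delta,B).$$
2. *For $e^{-\sqrt p}\le\epsilon\le1$,*
$$c\log p\,\log(p/\epsilon)\le\log N_p^*(\epsilon)\le C\log p\,\log(p/\epsilon).$$

**Corollary 2.** *Take the assumptions and the estimator of Theorem 2, part 1.*

1. *Let the prior be supported on $\Theta_p(\Delta,B)$. Run the noisy sampler with fresh copies of $\widehat\kappa(1)$ in place of $\log\widetilde T$. After $j$ iterations, its law is within total variation $2nj\epsilon$ of that of the exact Metropolis–Hastings chain with the same start and proposal.*
2. *A draw from (3.1) with $\widehat\kappa$ in place of $\kappa$ has law within total variation $2n\epsilon$ of the posterior.*

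When $n$ is polynomial in $p$, the posteriors in Theorem 1 can thus be sampled to any inverse-polynomial accuracy with quasi-polynomially many weights. Rapidly convergent exact chains for the same posteriors need exponentially many.

## 5 THE LOWER BOUND ABOVE THE THRESHOLD

The range of $B$ in Theorem 2 cannot be extended past $B_c$.

**Theorem 3.** *Let $\Delta\ge3$, $B>B_c$ and $0<t_0<B_c/B$. There is $c>0$ such that, for all large $p$, some $\theta,\bar\theta\in\Theta_p(\Delta,B)$ with the same diagonal satisfy*
$$\log\mu(\theta)-\log\mu(\bar\theta)\ge3cp,\qquad\sup_{0\le t\le t_0}\delta(t)\le\tfrac12e^{-cp}.$$
*Consequently,*
$$cp\le\log N_p^*(\epsilon)\le Cp\qquad(1\le\epsilon\le cp).$$
*The lower bound also holds for procedures that may adaptively request $w_\theta(Y)$ with $Y\sim P_{\theta_t}$, for any $t\in[0,t_0]$.*

These results also locate the sparsity that a polynomial budget permits. Isolated vertices do not affect $W$, so the theorems apply to graphs with at most $s$ edges, with $p$ replaced by a quantity of order $s$. For unbiased estimation with bounded relative second moment, or for constant accuracy above $B_c$, a budget polynomial in $p$ forces $s=O(\log p)$. In these cases the logarithmic sparsity assumed by Chen et al. (2024) cannot be relaxed. Below $B_c$, a polynomial budget gives constant accuracy exactly when $\log s=O(\sqrt{\log p})$.

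## 6 CONCLUSIONS

On bounded-degree Ising models, the two samplers of Chen et al. (2026) leave very different room for improvement. No change of series, truncation law or tuning removes the exponential cost of the unbiased estimator. The estimator in the noisy sampler can be made quasi-polynomial below the uniqueness threshold, and cannot be made subexponential above it.

The restriction to weights is essential. The cycles in Theorem 1, for instance, are easy for an algorithm that reads the graph. We have not determined the behavior at $B=B_c$ or the constants in the exponents, and we make no claim that Algorithm 1 is competitive at moderate $p$.

## References

Alquier, P., Friel, N., Everitt, R. and Boland, A. (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Statistics and Computing* 26.

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics* 37.

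Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Block, A. and Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.

Cai, J.-Y., Fürer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28.

Chen, Y., Bhadra, A. and Chakraborty, A. (2024). Likelihood-based inference in fully and partially observed exponential family graphical models with intractable normalizing constants. arXiv:2404.17763.

Chen, Y., Chakraborty, A. and Bhadra, A. (2026). Exact and approximate MCMC for doubly-intractable probabilistic graphical models leveraging the underlying independence model. *AISTATS*. arXiv:2510.03587.

Chopin, N., Crucinio, F. R. and Singh, S. S. (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

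Dobrushin, R. L. and Tirozzi, B. (1977). The central limit theorem and the problem of equivalence of ensembles. *Communications in Mathematical Physics* 54.

Galanis, A., Štefankovič, D. and Vigoda, E. (2016). Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combinatorics, Probability and Computing* 25.

Guo, H., Liu, H., Yang, X., Yin, Y. and Zhang, Y. (2026). Optimal simulated annealing for partition function estimation. arXiv:2609.20337.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics* 43.

Jain, V., Perkins, W., Sah, A. and Sawhney, M. (2022). Approximate counting and sampling via local central limit theorems. *STOC*.

Kolmogorov, V. (2018). A faster approximation algorithm for the Gibbs partition function. *COLT*.

Liu, J., Sinclair, A. and Srivastava, P. (2019). Fisher zeros and correlation decay in the Ising model. *Journal of Mathematical Physics* 60.

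Liu, R. C. and Brown, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. *Annals of Statistics* 21.

Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science* 30.

O'Donnell, R., Wright, J., Wu, C. and Zhou, Y. (2014). Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*.

Sly, A. and Sun, N. (2012). The computational hardness of counting in two-spin models on $d$-regular graphs. *FOCS*. Numbering follows arXiv:1203.2602.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.

Zhang, J., Liang, H. and Bai, F. (2011). Approximating partition functions of the two-state spin system. *Information Processing Letters* 111.

Zwanzig, R. W. (1954). High-temperature equation of state by a perturbation method. I. Nonpolar gases. *Journal of Chemical Physics* 22.

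# SUPPLEMENTARY MATERIAL

## S.1 Proofs

### S.1.1 Proof of Proposition 1

Let $\ell(y)=\log(1+e^y)$ on the strip $|\operatorname{Im}y|\le\pi/2$. There $|\ell'|\le1$ and $|\ell''|\le1/2$. For real $a$ and $y$,
$$|\ell'(y+a)-\ell'(y)|\le\tanh(|a|/4).$$
Choose $B'\in(B,B_c)$ and $\eta\in(0,1/2]$ with $\gamma:=\tanh(B'/2)+\eta<1/(\Delta-1)$. Set
$$\beta=\eta\{1-(\Delta-1)\gamma\}/\Delta,\qquad\lambda(a,y)=\ell(y+a)-\ell(y).$$
If $|\operatorname{Re}a|\le2B'$, $|\operatorname{Im}a|\le\beta$ and $|\operatorname{Im}y|\le\eta$, then
$$|\lambda(a,y)|\le|a|,\qquad|\operatorname{Im}\lambda(a,y)|\le\gamma\eta+\beta.\tag{S.1}$$
For the second bound, move from $(\operatorname{Re}a,\operatorname{Re}y)$ to $(\operatorname{Re}a,y)$ and then to $(a,y)$. The relevant derivatives are bounded by $\gamma$ and $1$, respectively.

Take $\rho=\min\{1,B'/B-1,\beta/(2B)\}$. For $t\in U$, the numbers $a_{ij}=2t\theta_{ij}$ meet the conditions on $a$. For a vertex set $A$, define
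$$Z_A(h)=\sum_{x\in\{0,1\}^A}\exp\Big\{\sum_{i\in A}h_ix_i+\sum_{\{i,j\}\subseteq A}a_{ij}x_ix_j\Big\}.$$
Let $d_A(i)$ be the degree of $i$ within $A$. Call $h$ admissible if $|\operatorname{Im}h_i|\le\{\Delta-d_A(i)\}\beta$ for all $i\in A$.

We claim that $Z_A(h)\ne0$ for admissible $h$. We also claim that, for each $v\in A$, the terms with $x_v=1$ sum to $e^yZ_{A-v}(h)$, where $y=y(A,h,v)$ satisfies
$$|\operatorname{Im}y|\le\Delta\beta+d_A(v)\gamma\eta,\qquad|y-h_v|\le\sum_{j\in A-v}|a_{vj}|.\tag{S.2}$$
The first bound is at most $\eta$ if $d_A(v)\le\Delta-1$, and is always at most $2\eta\le1$.

Use induction on $|A|$, starting from $Z_\varnothing=1$. Let $v_1,\dots,v_d$ be the neighbors of $v$ in $A$. Form $h^{(i)}$ on $A-v$ by adding $a_{vv_l}$ to $h_{v_l}$ for each $l\le i$. These vectors are admissible, since every $v_l$ has lost a neighbor. For the same reason, $y_i=y(A-v,h^{(i-1)},v_i)$ has $|\operatorname{Im}y_i|\le\eta$. Moreover,
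$$Z_{A-v}(h^{(i)})/Z_{A-v}(h^{(i-1)})=\exp\lambda(a_{vv_i},y_i).$$
The terms with $x_v=1$ sum to $e^{h_v}Z_{A-v}(h^{(d)})$. We may therefore take $y=h_v+\sum_i\lambda(a_{vv_i},y_i)$, and (S.1) gives (S.2). Finally, $Z_A(h)=(1+e^y)Z_{A-v}(h)\ne0$.

Now take $h_i=\theta_{ii}$ and $y^{(j)}=y(\{1,\dots,j\},h,j)$. The recursion makes each $y^{(j)}$ holomorphic in $t$ and real for real $t$. The required extension is
$$\kappa(t)=\sum_j\{\ell(y^{(j)})-\ell(\theta_{jj})\}.$$
By (S.2), its modulus is at most $\sum_{i<j}|a_{ij}|\le\Delta Bp|t|$. ∎

### S.1.2 Proof of Proposition 2

Give both runs the same private randomness. While their histories agree, they make the same request, and we couple the answers maximally. The first disagreement occurs at request $j$ with probability at most $\delta(0)$ times the probability that the $\theta$-run makes a $j$th request. Sum over $j$. In the second case, replace $\delta(0)$ by $\sup_{t\le t_0}\delta(t)$. ∎

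### S.1.3 Proof of Proposition 3

Let $X$ count the edges whose two endpoints equal one, so that $w_\theta(Y)=e^{-2BX}$. Under $P_{\theta_t}$, its characteristic function is
$$\varphi_t(\omega)=z(\theta_{t-\mathrm i\omega/(2B)})/z(\theta_t).$$
Both $X$ and $\bar X$ take integer values in $[0,\Delta p/2]$. Fourier inversion gives
$$\delta(t)\le Cp\sup_{|\omega|\le\pi}|\varphi_t(\omega)-\bar\varphi_t(\omega)|.\tag{S.3}$$

We first show that
$$|\varphi_t(\omega)|,\ |\bar\varphi_t(\omega)|\le e^{-cp\omega^2}\qquad(0\le t\le1,\ |\omega|\le\pi),\tag{S.4}$$
by a conditioning argument familiar from local limit theorems (Dobrushin and Tirozzi, 1977; Jain et al., 2022).

Greedily choose at least $cp$ non-isolated vertices at mutual distance at least four. Condition on all variables outside their closed neighborhoods. These neighborhoods become independent, and $X$ is a constant plus one term from each.

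Every single-site conditional probability lies in $[q_0,1-q_0]$, where $q_0=(1+e^{2\Delta B})^{-1}$. Thus, with conditional probability at least $q_0^\Delta$, a chosen vertex $v$ has exactly one neighbor equal to one. Given such values of its neighbors, its term is $Y_v$ plus a constant. For $q\in[q_0,1-q_0]$,
$$|1-q+qe^{\mathrm i\omega}|\le1-2q(1-q)\sin^2(\omega/2)\le1-2q_0^2\omega^2/\pi^2.$$
Each neighborhood therefore contributes a factor of modulus at most $1-2q_0^{\Delta+2}\omega^2/\pi^2$. This proves (S.4).

For (2.3), apply Proposition 1 to $\theta_{t_1}$ and $\bar\theta_{t_1}$, with a fixed $t_1>0$ such that $t_1B<B_c$. Then $\kappa-\bar\kappa$ is holomorphic and bounded by $Cp$ on a fixed disc about zero, and it vanishes to order $k$ at zero. We use the Schwarz lemma, (S.4), and the inequality
$$|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|).$$
For a fixed $\omega_0\in(0,\pi)$ and all $|\omega|\le\omega_0$, they give
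$$|\varphi_0(\omega)-\bar\varphi_0(\omega)|\le Cp(|\omega|/\omega_0)^ke^{-cp\omega^2}\le Cp(Ck/p)^{k/2}.$$
For $\omega_0<|\omega|\le\pi$, (S.4) bounds the difference by $2e^{-cp\omega_0^2}$. Now apply (S.3).

For (2.4), construct $\psi$ and $R$ for the class $\Theta_p(\Delta,t_0B)$. By (2.2) and the Schwarz lemma,
$$|(\kappa-\bar\kappa)(t_0\psi(\zeta))|\le CpR^{-k/2}\qquad(|\zeta|<\sqrt R).$$
The image of this disc under $t_0\psi$ is a fixed open neighborhood of $[0,t_0]$. Hence, after decreasing $\omega_0$,
$$|\varphi_t(\omega)-\bar\varphi_t(\omega)|\le CpR^{-k/2}\qquad(0\le t\le t_0,\ |\omega|\le\omega_0).$$
Use (S.4) for the remaining frequencies and apply (S.3). ∎

### S.1.4 Proof of Proposition 4

A cycle of length $l$ contributes $\operatorname{tr}M_t^l$ to the normalizing constant, where
$$M_t=\begin{pmatrix}1&e^B\\e^B&e^{2B(1-t)}\end{pmatrix}.$$
We have
$$(\operatorname{tr}M_t^k)^2-\operatorname{tr}M_t^{2k}=2(\det M_t)^k=O(t^k).$$
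Since also $2kr\ge p/2$, the pair is $k$-matched.

For $t>0$, the ratio of the smaller eigenvalue to the larger is $-\tau(t)$, with $\tau(t)\in(0,1)$ and
$$\frac{\tau(t)}{\{1-\tau(t)\}^2}=\frac{-\det M_t}{(\operatorname{tr}M_t)^2}=\frac{e^{2B}(1-e^{-2Bt})}{(1+e^{2B(1-t)})^2}.$$
The right side has positive derivative. Thus $\tau'\ge c$ on $[1/2,1]$, and substitution gives $\tau(1)=\tanh(B/2)$. Put $\tau_0=\tau(1/2)$ and $v=\tau(t)^k$. Since $k$ is even,
$$g(t)=r\log\frac{(1+v)^2}{1+v^2}\in[rv/2,\,2rv].$$
The bounds on $g(1)$ follow from $p/(4k)\le r\le p/2$. Finally, on $[1/2,1]$,
$$g'(t)=\frac{2r(1-v)}{(1+v)(1+v^2)}\,k\tau(t)^{k-1}\tau'(t)\ge cp\tau_0^k.\qquad∎$$

### S.1.5 Proof of Theorem 1

Use the cycle pair with $k=2\lceil\eta p/2\rceil$. For a sufficiently small fixed $\eta>0$ and large $p$, both terms in braces in (2.3) are at most $\tau_0^{6k}$. Hence, for large $p$,
$$\delta(0)\le\tau_0^{5k}.$$
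We prove the theorem with $c=2\eta\log(1/\tau_0)$, so that $e^{cp}$ and $\tau_0^{-2k}$ agree up to a constant factor.

*Part 1.* Let $m=\mu(\theta)^{-n}$ and $\bar m=\mu(\bar\theta)^{-n}$. Proposition 4 gives $g(1)\ge\tau_0^k/4$, so
$$\bar m-m=\bar m(1-e^{-ng(1)})\ge\bar m\tau_0^k/8.$$
Couple the outputs $T$ and $\bar T$ by Proposition 2, and let $D$ be the event that they differ. By Cauchy–Schwarz,
$$\bar m-m=\mathbb E\{(\bar T-T)\mathbf 1_D\}\le2\bar m\sqrt{VN\delta(0)}.$$
Therefore $NV\ge\tau_0^{-3k}/256\ge e^{cp}$ for large $p$.

*Part 2.* The log posterior density is Lipschitz with constant $\Lambda=4nBp$. Assume $p$ is large enough that $\Lambda\ge4$. Each $t\in[1/2,1]$ is then an endpoint of a subinterval of length $1/\Lambda$, on which the density is at least $\pi(t)/e$. Thus $\pi(t)\le e\Lambda$.

The function $h=\log(\bar\pi/\pi)$ has a zero, since both densities integrate to one. By Proposition 4, $h'=ng'\ge c_1np\tau_0^k$. The points within $1/(4e\Lambda)$ of this zero have $\pi$-mass at most $1/2$. At all other points, $|h|\ge c_2\tau_0^k$. Consequently,
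$$\|\pi-\bar\pi\|_{TV}=\frac12\int\pi\,|e^h-1|\ge\frac14(1-e^{-c_2\tau_0^k})\ge c_3\tau_0^k,$$
where $c_1,c_2,c_3$ depend only on $B$. Proposition 2 now gives
$$N\delta(0)\ge c_3\tau_0^k-2e^{-cp}\ge c_3\tau_0^k/2$$
for large $p$. Hence $N\ge c_3\tau_0^{-4k}/2\ge e^{cp}$. ∎

### S.1.6 Proof of Corollary 1

Run the chain for $j=\lceil(cp+\log C_0)/(1-\varrho)\rceil$ iterations. Its error is at most $e^{-cp}$ and its cost is at most $N(j+1)$. Apply Theorem 1, part 2. ∎

### S.1.7 Proof of Theorem 2

*Part 1.* Put $M=\Delta Bp$, and take $p$ large enough that $M\ge1/\rho$. Write
$$F(\zeta)=\kappa(\psi(\zeta))=\sum_{j\ge1}F_j\zeta^j.$$
By (2.2) and Cauchy's estimate, $\sum_{j>k}|F_j|\le C_1pR^{-k}$ for a constant $C_1\ge1$.

Let $H_i=\log W_i$, so $|H_i|\le M$. Expanding the exponential gives
$$\sup_{|t|\le1/(2M)}\Big|\frac1N\sum_iW_i^t-\mathbb EW^t\Big|\le\sum_{j\ge1}\frac{2^{-j}}{j!}\Big|\frac1N\sum_i(H_i/M)^j-\mathbb E(H_1/M)^j\Big|.$$
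The right side has expectation at most $(e^{1/2}-1)N^{-1/2}\le N^{-1/2}$.

On this disc, $\operatorname{Re}W^t\ge e^{-1/2}\cos(1/2)>1/2$. The principal logarithm is 2-Lipschitz on the half-plane with real part above $1/2$. Also, $|\psi(\zeta)|\le|\zeta|$ for $|\zeta|\le1/2$. Hence
$$\mathbb E\sup_{|\zeta|\le1/(2M)}|\widehat F(\zeta)-F(\zeta)|\le2N^{-1/2}.$$
Cauchy's estimate gives $\mathbb E|\widehat F_j-F_j|\le2(2M)^jN^{-1/2}$. Since $\psi^{-1}$ maps $[0,1]$ to itself,
$$\mathbb E\sup_{0\le t\le1}|\widehat\kappa(t)-\kappa(t)|\le C_1pR^{-k}+4(2M)^kN^{-1/2}.$$
Choose $k=\lceil\log(2C_1p/\epsilon)/\log R\rceil$ and $N=\lceil64(2M)^{2k}\epsilon^{-2}\rceil$.

*Part 2.* The upper bound follows from part 1 at accuracy $\epsilon/4$ and Markov's inequality.

For the lower bound, put $L=\log(p/\epsilon)$, so that $\log p\le L\le2\sqrt p$. Let $k$ be the largest even integer not exceeding $L/\{2\log(1/\tau_0)\}$. For large $p$ we have $4\le k\le p/2$, and Proposition 4 gives
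$$g(1)\ge\frac{pe^{-L/2}}{8k}=\frac{\epsilon e^{L/2}}{8k}>2\epsilon.$$
The two success intervals are disjoint, so the output laws of a successful estimator differ by at least $1/2$ in total variation. By Proposition 2, its worst-case cost is at least $1/\{2\delta(0)\}$. Since $cL\le k\le C\sqrt p$, (2.3) gives $\delta(0)\le\exp(-cL\log p)$ for large $p$. ∎

### S.1.8 Proof of Corollary 2

Proposals outside the support of the prior are rejected by both chains. For any other proposal, the estimated log acceptance ratio has mean absolute error at most $2n\epsilon$. The map $x\mapsto\min(1,e^x)$ is 1-Lipschitz. With common proposals and uniforms, the chains therefore separate with probability at most $2n\epsilon$ per iteration. This proves part 1.

For part 2, put $a=n\sup_t|\widehat\kappa(t)-\kappa(t)|$. The approximate density is at least $e^{-2a}\pi$, so its distance from $\pi$ is at most $2a$. Take expectations. ∎

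### S.1.9 Proof of Theorem 3

Write $s=2x-1$ for the spin corresponding to $x\in\{0,1\}$. We use one external result.

**Lemma S.1** (Sly and Sun, 2012, Section 4 and Proposition 4.2). *Let $\Delta\ge3$ and $B>B_c$. There is $m=m(\Delta,B)\in(0,1)$ such that, for every $K\ge1$, some finite simple graph $\Gamma$ of maximum degree at most $\Delta$ has the following properties.*

1. *It has distinct vertices $v_1^\pm,\dots,v_K^\pm$, called ports, of degree at most $\Delta-1$.*
2. *An automorphism $\iota$ exchanges $v_l^+$ and $v_l^-$ for every $l$.*
3. *Under the measure proportional to $\prod_{ij\in E(\Gamma)}e^{B\mathbf 1\{s_i\ne s_j\}}$, the law $\nu$ of the port spins satisfies $Q/2\le\nu\le2Q$. Here $Q=(Q_++Q_-)/2$, and under $Q_y$ the port spins are independent with $\mathbb Es(v_l^\pm)=\pm ym$.*

In their notation, this is the zero-field model at inverse temperature $-B/2$. Their graph is the bipartite double cover of a random regular graph with a few edges deleted, and $\iota$ exchanges the two sheets. They show that the port law conditional on phase $y$ converges to $Q_y$ as the graph grows. Averaging with the global spin flip, which preserves $\nu$, gives the equal mixture stated here. Surplus ports are treated as ordinary vertices, and any isolated non-port vertices are discarded.

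**Step 1: a parity system with no small even set.** Fix $K$, to be chosen in Step 4, and let $q$ be large. Take $J=Kq$ *constraints* and three partitions of them, each into $q$ classes of size $K$. The $3q$ classes are the *variables*. Every constraint belongs to three variables, one from each partition. Call a set of constraints *even* if it meets every variable in an even number of elements.

Choose the partitions independently and uniformly. A set of size $h\le J/2$ meets all classes of one partition evenly only if it can be paired within classes. There are at most $h^{h/2}$ pairings, and each lies within classes with probability at most $(2K/J)^{h/2}$. Put $\eta=\{4e^2(2K)^3\}^{-1}$. The expected number of nonempty even sets of size at most $\eta J$ is at most
$$\sum_{2\le h\le\eta J}\Big(\frac{eJ}h\Big)^h\Big(\frac{2Kh}J\Big)^{3h/2}\le\sum_{h\ge2}2^{-h}<1.$$
Fix partitions with no such set.

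**Step 2: the graphs.** For $\sigma\in\{\pm1\}^J$, construct $G^\sigma$ as follows. Give each variable a copy of $\Gamma$, and assign one port pair to each of its $K$ constraints. For constraint $j$, relabel its three port pairs as $v_1^\pm,v_2^\pm,v_3^\pm$, and add ten vertices:

- six *relays* $o_i^\pm$, with $o_i^\pm$ adjacent to $v_i^\pm$;
- four *centers*, one for each $\xi\in\{\pm\}^3$ with $\xi_1\xi_2\xi_3=\sigma_j$, adjacent to $o_1^{\xi_1},o_2^{\xi_2},o_3^{\xi_3}$.

Label the centers by $(\xi_1,\xi_2)$, so that the vertex set does not depend on $\sigma$. Relays and centers have degree three, so the maximum degree is at most $\Delta$. Exchanging the superscripts $+$ and $-$ at any one position $i$ turns the gadget of sign $\sigma_j$ into the gadget of sign $-\sigma_j$.

Define $\theta^\sigma$ to have entry $-B$ on each edge. Its diagonal entry at a vertex is $B$ times the number of incident edges that do not touch a center. This diagonal does not depend on $\sigma$. In $f(x;\theta^\sigma)$, an edge $ij$ that does not touch a center contributes $e^{B\mathbf 1\{x_i\ne x_j\}}$. An edge that does contributes $u^{x_ix_j}$, where $u=e^{-2B}$.

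Take $q=\lfloor p/(3|V(\Gamma)|+10K)\rfloor$ and add isolated vertices to reach $p$. At least $p/2$ vertices are non-isolated.

**Step 3: linearly many derivatives agree.** In $z(\theta_t^\sigma)$, sum over the ten vertices of constraint $j$, including their diagonal terms and all their incident edges. The result is a function of $t$ and the six port values. Write it as $A_j+\sigma_jD_j$, where $A_j$ and $D_j$ do not depend on $\sigma$.

By the symmetry in Step 2, exchanging one port pair preserves $A_j$ and negates $D_j$. At $t=0$ there are no interactions, so $D_j=O(t)$. Expanding the product over constraints gives
$$z(\theta_t^\sigma)=\sum_{I\subseteq\{1,\dots,J\}}\Big(\prod_{j\in I}\sigma_j\Big)z_I(t),\qquad z_I(t)=O(t^{|I|}),$$
where $z_I$ does not depend on $\sigma$.

Suppose $I$ meets some variable an odd number of times. Apply $\iota$ to the configuration in that variable's copy of $\Gamma$. This preserves the diagonal and edge factors of the copy, and negates an odd number of the factors $D_j$ with $j\in I$. Hence $z_I=0$.

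By Step 1, only the empty set and sets larger than $\eta Kq$ remain. Any two of the matrices $\theta^\sigma$ therefore form a $k$-matched pair with $k=\lceil\eta Kq\rceil$.

**Step 4: the normalizing constants differ exponentially.** Set $t=1$ and use the edge factors of Step 2. Consider a constraint of sign $\sigma_j$ whose port pairs are drawn independently from phases $y_1,y_2,y_3$. Sum its edge factors over its ten vertices and average over the ports. Flipping any $y_i$ has the same effect as flipping $\sigma_j$, so the result has the form
$$a+b\,\sigma_jy_1y_2y_3.$$
Here $a>|b|$ by positivity, and $a,b$ depend only on $B$ and $m$. We show that $b>0$.

Put $\tau=\tanh(B/2)$ and $d=(1+e^B)/2$, so that $e^{B\mathbf 1\{s\ne s'\}}=d(1-\tau ss')$. If the relays at position $i$ have spins $s_i^\pm$, averaging over their ports gives
$$d^2\{1-\tau^2m^2s_i^+s_i^--\tau my_i(s_i^+-s_i^-)\}.$$
Only configurations with $s_i^-=-s_i^+$ for all $i$ contribute to the coefficient of $y_1y_2y_3$.

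A center with $l$ neighbors equal to one contributes $1+u^l$ after summation. Take $\sigma_j=1$. If $s_1^+s_2^+s_3^+=1$, the four values of $l$ are $3,1,1,1$. Otherwise they are $0,2,2,2$. Each case occurs for four configurations. Therefore
$$\begin{aligned}b&=32d^6(\tau m)^3\{2(1+u^2)^3-(1+u^3)(1+u)^3\}\\&=32d^6(\tau m)^3(1-u)^4(1+u+u^2)>0.\end{aligned}$$
Since $m$ does not depend on $K$, we can choose $K$ with $(1+b/a)^K\ge2^9e$.

Let $Z_0$ be the normalizing constant of the $3q$ disjoint copies of $\Gamma$ and the isolated vertices. Apply Lemma S.1 to each copy. Given the phases, different constraints use independent ports. Thus $z(\theta^\sigma)/Z_0$ is within a factor $2^{3q}$ of
$$\Xi(\sigma)=2^{-3q}\sum_{y\in\{\pm1\}^{3q}}\prod_{j=1}^J(a+b\,\sigma_jy_{j,1}y_{j,2}y_{j,3}),$$
where $y_{j,i}$ is the phase of the $i$th variable of constraint $j$.

For the all-plus sign vector, the term $y\equiv1$ gives $\Xi\ge2^{-3q}(a+b)^J$. The average of $\Xi$ over all sign vectors is $a^J$, so some $\bar\sigma$ has $\Xi(\bar\sigma)\le a^J$. Let $\theta$ and $\bar\theta$ correspond to these two sign vectors. They share a diagonal, so
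$$\frac{\mu(\theta)}{\mu(\bar\theta)}=\frac{z(\theta)}{z(\bar\theta)}\ge2^{-9q}(1+b/a)^{Kq}\ge e^q.$$

**Step 5: conclusion.** Both $q$ and $k$ are at least fixed positive multiples of $p$. Step 4 and (2.4) therefore give the first display of the theorem for a sufficiently small $c$.

For $\epsilon\le cp$, the two success intervals are disjoint. Proposition 2 then gives worst-case cost at least $e^{cp}$, with or without the intermediate requests. For the upper bound, $W/\mu\le e^{2\Delta Bp}$ implies $\operatorname{var}(\widetilde T/\mu)\le e^{2\Delta Bp}/N$. Chebyshev's inequality gives $N_p^*(1)\le Ce^{2\Delta Bp}$. ∎
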